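# PARAMETER-FREE TASK RETRIEVAL WITH PROVABLY SMALLEST GAUSSIAN SIGNATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval-based continual fine-tuning stores, for each task, an adapter and several Gaussian signatures that decide when the adapter is used. In the recent method PROTEUS, the signatures can occupy 160 times more memory than the adapter. We ask how many bits they need, and answer exactly for randomly oriented signatures with any well-conditioned covariance spectrum $\mu$. With $n\to\infty$ tasks in dimension $d$ and $\log n=o(d)$, a centered signature needs $(c(\mu)+o(1))\,d\log_2 n$ bits, where $c(\mu)$ is given by a scalar variational formula. Below this threshold, the best accuracy is linear in the memory. The lower bound covers every router, including one trained jointly on all tasks. It is attained by nearest-Mahalanobis retrieval with keys computed one task at a time in polynomial time. In terms of the cluster separation factor $\delta$, every spectrum has $c(\mu)\le 2(1+1/\delta)$, and Marchenko–Pastur spectra have $c(\mu)=1+1/\delta$.

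## 1 INTRODUCTION

Continual learning (CL) methods must give up the data of a task once that task has been learned. Whatever they keep in its place accumulates over the task sequence. Freezing a pre-trained backbone and attaching a low-rank adapter (LoRA) to each task (Hu et al., 2021) makes the predictive part of this memory small. The system must also remember enough about each task to recognize its inputs.

PROTEUS, introduced in *Continual Fine-Tuning with Provably Accurate and Parameter-Free Task Retrieval*, does this with a multi-key signature. Each task keeps the means and covariances of $\tau$ Gaussian clusters, and an input retrieves the task with the nearest cluster in Mahalanobis distance. That paper relates the retrieval error to a cluster separation factor $\delta$. Its Appendix H records the storage: 288 KB per task for the adapter, and up to about 46 MB for the signatures.

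This imbalance raises a question. **How large must a signature be for retrieval to work, and does the separation factor determine the answer?** It is not clear in advance that a small key should be Gaussian at all. Once a covariance has been compressed, the conditional law of an input is a continuous mixture of Gaussians, and a learned router might exploit its higher moments.

**Contribution.** We answer the question for randomly oriented signatures through the following results.

**1. Exact Memory–Accuracy Trade-off.** We determine the best limiting accuracy at every memory budget, including the leading constant, for every spectrum bounded away from zero and infinity. The main step is a sharp inequality on how well a message about a covariance matrix can localize one sample from it (Section 3).

**2. Optimal Continual Encoding.** We attain the trade-off with keys whose covariance differs from the identity in rank $O(\log n)$. Each key is computed from one signature and never revised. Joint training, replay and learned routing therefore save no memory to first order (Section 4).

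**3. Analytical Studies.** We show that $\delta$ determines the worst-case key size within a factor of two. We also show that, when memory and the number of tasks are large enough, Gaussian keys remain first-order optimal without random orientation (Section 5).

## 2 PROBLEM FORMULATION AND EXISTING LITERATURE

**Problem Formulation.** Task $k\in[n]$ has components $(m_k^t,\Lambda_k^t)_{t=1}^\tau$. A test embedding $x\in\mathbb R^d$ is drawn from $\mathcal N(m_k^t,\Lambda_k^t)$ for a uniformly random pair $(k,t)$. A *router with $B$ bits* has an encoder, which sees all components and writes a string $M\in\{0,1\}^B$, and a decoder, which guesses $k$ from $(M,x)$. Both may use unlimited computation and public randomness independent of the tasks. Accuracy is the probability of a correct guess over all sources of randomness. Its supremum over routers is $\mathrm{Acc}(B)$.

This definition includes routers trained from samples, since the encoder can generate samples. It also includes task-specific transformations of $x$, provided their parameters are counted in $B$. We write $\gamma=\mathcal N(0,I_d)$. Logarithms and information are in nats unless a base is shown.

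**Existing Literature.** Three lines of work are closest to ours.

**1. Memory in Continual Routing.** Heidari et al. (2026) analyze routing by stored task densities and account for its storage. The preprint *Information Required to Preserve Past Learning* proves memory laws for Gaussian classes with random centers and isotropic noise. Our concern is the cost of the covariances, which dominate the storage of PROTEUS.

**2. Identification from Compressed Patterns.** Westover & O'Sullivan (2008) and Tuncel (2009) relate the number of recognizable patterns to the bits stored per pattern. Their formulas concern i.i.d. patterns observed through a memoryless channel. A randomly rotated covariance observed through one sample does not have this form.

**3. Quadratic Forms and Subspaces.** Andoni et al. (2016) show that approximating a positive semidefinite form within $1\pm\varepsilon$ on one worst-case query takes $\tilde\Theta(d/\varepsilon^2)$ bits. Near-linear keys are therefore to be expected, but their result gives neither a leading constant nor a lower bound for sampled inputs. The degenerate case of an input lying in a hidden subspace is related to the inequality of Busemann & Straus (1960) and Grinberg (1991), and to the vector-in-subspace problem (Klartag & Regev, 2011; Wang, 2026). To our knowledge, no exact memory law was known for general covariance spectra.

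**Overview of our approach.** For the lower bound, we give the decoder a few extra samples and show that its predictive distribution becomes nearly Gaussian. This combines pinning (Montanari, 2008; Raghavendra & Tan, 2012) with the Stein-kernel entropy estimate of Nourdin et al. (2014) and Ledoux et al. (2015). We then compute the information needed to move the covariance of that Gaussian. For the upper bound, we store random directions by channel simulation (Harsha et al., 2010), applied in blocks as in Havasi et al. (2019).

## 3 SIGNATURE COMPRESSION WITH PROVABLE MEMORY COST

Section 3.1 defines the constant that governs the size of a key, and Section 3.2 states the resulting trade-off.

### 3.1 THE KEY CONSTANT

**I. Intuition.** Suppose a key names a direction along which its own inputs have variance $v$, while foreign inputs have variance $1$. This direction contributes an expected log-likelihood ratio of

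$$\phi(v)=\tfrac12(v-1-\log v).$$

A random direction has this property with probability about $e^{-dJ(v)}$ for a rate function $J$, so naming one costs about $dJ(v)$ nats. Distinguishing $n$ tasks takes $\log n$ nats of evidence. This suggests choosing $v$ to minimize $J(v)/\phi(v)$. The difficulty is to prove that no other kind of key is cheaper.

**II. Design.** We work in the following model.

**Assumption 3.1** (Randomly Oriented Signatures). Fix $\tau\ge1$, $\rho\in[0,1)$, and a probability measure $\mu$ with mean $1$ whose support has endpoints $0<a<b<\infty$. For each $d$, let $\Lambda_0$ be diagonal with trace $d$ and entries in $[a,b]$, whose empirical distribution tends to $\mu$. Let $n\to\infty$ with $\log n=o(d)$. All means and covariances are independent. Each covariance has the law $\pi$ of $U^\top\Lambda_0U$, with $U$ Haar orthogonal. Each mean is uniform on the sphere $\|m\|^2=2\rho\log n$.

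The parameter $\rho$ is the share of the required evidence that the means supply. The expected squared Mahalanobis distance from an input to a foreign component is $(1+\delta+o(1))d$, so the separation factor of PROTEUS becomes

$$\delta=\int\lambda^{-1}\,d\mu(\lambda)-1>0. \tag{1}$$

**Definition 3.2** (Key Constant). For $v\in[a,b]$, call $s\in\mathbb R$ *admissible* if $1+s(\lambda-v)>0$ for all $\lambda\in[a,b]$. Set

$$J(v)=\sup_{s\text{ admissible}}\frac12\int\log\big(1+s(\lambda-v)\big)\,d\mu(\lambda),\qquad c=c(\mu)=\inf_{v\in(a,b),\,v\ne1}\frac{J(v)}{\phi(v)}. \tag{2}$$

The function $J$ is the rate function associated with rank-one spherical integrals (Guionnet & Maïda, 2005). Lemma A.1 shows that $0<c<\infty$.

### 3.2 PROVABLE MEMORY–ACCURACY TRADE-OFF

**Theorem 3.3.** *[Exact Memory Law] Under Assumption 3.1, for every fixed $\beta>0$,*

$$\lim_{d\to\infty}\mathrm{Acc}\big(\lfloor\beta\, n\tau d\log_2n\rfloor\big)=\min\left\{1,\ \frac{\beta}{(1-\rho)\,c(\mu)}\right\}. \tag{3}$$

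See Appendices A and B for the proof. Reliable retrieval thus costs $(1-\rho)c(\mu)\,d\log_2n$ bits per component to first order, which is $o(d^2)$. Below this budget, it is optimal to store some tasks at the threshold size and discard the rest.

The impossibility half of Theorem 3.3 rests on an inequality about a single signature.

**Theorem 3.4.** *[Cost of Localizing a Sample] For every $\varepsilon>0$ there are $\varepsilon_1>0$, $C_\varepsilon$ and $d_0$ such that the following holds for $d\ge d_0$ and $0<L\le\varepsilon_1d$. Let $\Lambda\sim\pi$, let $M$ be any random variable, and let $z\mid(\Lambda,M)\sim\mathcal N(0,\Lambda)$. If a set $E\subseteq\mathbb R^d$ is determined by $M$ and always satisfies $\gamma(E)\le e^{-L}$, then*

$$L\cdot\Pr(z\in E)\ \le\ (1+\varepsilon)\,\frac{I(M;\Lambda)}{c\,d}+C_\varepsilon. \tag{4}$$

See Appendix A for the proof. The set $E$ may have any shape, and $C_\varepsilon$ does not depend on $d$. The latter fact lets Theorem 3.3 cover sequences with far fewer tasks than dimensions.

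## 4 EFFICIENT ALGORITHM DESIGN

Searching a random codebook for the directions of Section 3.1 would take exponential time. We instead sample them from a tilted Gaussian and encode them a few coordinates at a time.

**1. Probe Directions.** Fix a slack $\eta>0$. By Lemma A.1, there are $v\in(a,b)\setminus\{1\}$ and a positive continuous function $w$ on $[a,b]$ with

$$\int(\lambda-v)w\,d\mu=0,\qquad F:=\int\phi(w)\,d\mu\le(1+\eta)\,c\,\phi(v). \tag{5}$$

A covariance $\Lambda$ is represented by $r=\lceil(1-\rho+2\eta)\log n/\phi(v)\rceil$ independent probes from $\mathcal N(0,w(\Lambda))$.

**2. Blockwise Encoding.** Split each probe into blocks of at most $\ell$ coordinates, where $\ell$ is a large constant. Each block of each probe has its own public list of standard Gaussian candidates. These lists are drawn once and shared by all tasks. The key stores one index per block.

---

**Algorithm 1** Encoding one component $(m,\Lambda)$

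1. Round $m$ to $\hat m\in d^{-1/2}\mathbb Z^d$ and store it.
2. For each probe, and each of its blocks in order:
   - Let $p$ be the density of the block under $\mathcal N(0,w(\Lambda))$ given the earlier blocks. Let $q$ be the standard Gaussian density.
   - Define the level of a point by $j(u)=\max\{0,\lceil\log(p(u)/q(u))\rceil\}$. Privately draw $u^*\sim p$ and set $j=j(u^*)$.
   - Scan the public list $u_1,u_2,\dots$, accepting $u_i$ with probability $\mathbf 1\{j(u_i)=j\}\,e^{-j}p(u_i)/q(u_i)$.
   - Use the first accepted candidate as the block, and store its index in the Elias delta code.

---

**3. Parameter-Free Retrieval.** The decoder reconstructs the probes, computes an orthonormal basis $Q\in\mathbb R^{d\times r}$ of their span, and sets

$$\hat\Lambda=I_d+(v-1)QQ^\top. \tag{6}$$

It returns the task whose key minimizes $(x-\hat m)^\top\hat\Lambda^{-1}(x-\hat m)$. This is the retrieval rule of PROTEUS, applied to compressed signatures.

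**Theorem 4.1.** *[Optimal Continual Keys] Under Assumption 3.1, fix $\beta>(1-\rho)c$. For suitable $\eta$ and $\ell$, Algorithm 1 can be truncated to use at most $\beta d\log_2n$ bits per component while its retrieval accuracy tends to $1$. The public lists and the encoding time per component are polynomial in $d$.*

See Appendix B for the proof. Running time is counted in exact real arithmetic, with Gaussian sampling and eigendecomposition available.

## 5 ANALYTICAL STUDIES

### 5.1 ROLE OF THE SEPARATION FACTOR

**Proposition 5.1.** *[Key Size and Separation] Let $\delta$ be as in Eq. 1.*

1. *Every spectrum satisfies $c(\mu)\le2(1+1/\delta)$.*
2. *The Marchenko–Pastur law with ratio $y\in(0,1)$ has $\delta=y/(1-y)$ and $c(\mu)=1+1/\delta$.*
3. *For every $\delta>0$, there are spectra with separation factor $\delta$ and arbitrarily small $c(\mu)$.*

Hence the separation factor fixes the worst-case key size within a factor of two, although a particular spectrum can be much cheaper. For scale, take $d=768$, $n=100$, $\rho=0$ and $\delta=100$. The leading term in case 2 is then about 650 bytes per component, against 2.36 MB for a full single-precision signature. Lower-order terms may be significant at these sizes.

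### 5.2 REMOVING RANDOM ORIENTATION

The formula for $c$ uses rotation invariance. The optimality of Gaussian keys extends further.

**Proposition 5.2.** *[Gaussian Keys for Arbitrary Priors] Let $\tau=1$, let all means be zero, and draw the covariances independently from any common law on symmetric matrices with spectrum in $[a,b]$. Suppose a router with $nB_1$ bits has accuracy $p$ on $n$ tasks. For an integer $T\ge1$ and $\varepsilon\in(0,1)$, set*

$$B_2=B_1+\frac{Td}2\log_2\frac{2b}a,\qquad n'=\varepsilon^2n\exp\left(-\frac1\varepsilon\Big(1+\frac{b^2d}{a^2T}\Big)\right).$$

*Then each task can be encoded on its own as one Gaussian, using at most $B_2+\log_2(B_2+1)+5$ bits in expectation, so that maximum-likelihood retrieval among at most $n'$ tasks has accuracy at least $p-3\varepsilon$.*

If $n\to\infty$, $B_1\gg d$ and $B_1\log n\gg d^2$, we can choose $T$ so that $B_2\sim B_1$ and $\log n'\sim\log n$. This range includes exponentially many tasks. Both propositions are proved in Appendix C.

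## 6 CONCLUSION

We determined the memory needed to retrieve randomly oriented Gaussian tasks. Its leading constant depends on the covariance spectrum through a scalar optimization problem, and the separation factor controls its worst case. Frozen, independently computed Gaussian keys attain it. The storage imbalance in signature-based retrieval can therefore be reduced, in this model, to the information-theoretic limit without changing the retrieval rule.

# APPENDIX

## A BOUNDING THE MEMORY OF EVERY ROUTER

### A.1 NOTATION AND PRELIMINARIES

Constants $C$ depend only on $\mu$ and may change from line to line. Let $\sigma^2$ be the variance of $\mu$. For a law $\nu$ on covariance matrices, write

$$\bar\Lambda=\mathbb E_\nu\Lambda,\qquad P_\nu=\int\mathcal N(0,\Lambda)\,d\nu,\qquad H(\nu)=\mathrm{KL}\big(P_\nu\,\|\,\mathcal N(0,\bar\Lambda)\big).$$

Since $P_\nu$ is centered with covariance $\bar\Lambda$,

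$$\mathrm{KL}(P_\nu\|\gamma)=\operatorname{tr}\phi(\bar\Lambda)+H(\nu). \tag{7}$$

Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ for the Frobenius metric (Meckes, 2019, Chapter 5). The map $U\mapsto U^\top\Lambda_0U$ is $2b$-Lipschitz and sends this measure to $\pi$. Herbst's argument and the variational formula for relative entropy give, for every $1$-Lipschitz $f$,

$$\mathbb E_\nu f\le\mathbb E_\pi f+C\sqrt{\mathrm{KL}(\nu\|\pi)/d}. \tag{8}$$

Taking $f$ linear yields

$$\|\bar\Lambda-I_d\|_F^2\le C\,\mathrm{KL}(\nu\|\pi)/d. \tag{9}$$

**Lemma A.1.** *For $v\in(a,b)$, $J(v)$ is the infimum of $\int\phi(w)\,d\mu$ over positive continuous $w$ on $[a,b]$ with $\int(\lambda-v)w\,d\mu=0$. Moreover, $0<c\le1/\sigma^2$.*

**Proof.** Let $V(e)$ be the same infimum under the constraint $\int(\lambda-v)w\,d\mu=e$. This function is convex and nonnegative. It is finite on $\mathbb R$ because $\mu$ has mass on both sides of $v$. It therefore has a subgradient at $0$, so $V(0)=\max_sG(s)$, where

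$$G(s)=\inf_w\int\Big[\phi(w)+\frac s2(\lambda-v)w\Big]d\mu.$$

For admissible $s$, the minimizer is $w=1/(1+s(\lambda-v))$, and $G(s)$ is the expression maximized in Eq. 2. If $1+s(\lambda-v)<0$ at $a$ or $b$, taking $w$ large near that endpoint gives $G(s)=-\infty$. By concavity, the values of $G$ at the ends of the admissible interval do not exceed its supremum inside. Thus $V(0)=J(v)$.

For $v$ near $1$, the choice $w=1+(v-1)(\lambda-1)/\sigma^2$ gives $J(v)\le(1+o(1))(v-1)^2/(4\sigma^2)$. Since $\phi(v)\sim(v-1)^2/4$, we get $c\le1/\sigma^2$.

Finally, take $s=-(v-1)/(2b^2)$ and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $J(v)\ge(v-1)^2/(8b^2)$, while $\phi(v)\le(v-1)^2/(4a^2)$. Hence $c>0$. $\square$

Since $J(1)=0$ and $J(a)=J(b)=\infty$, the inequality $J\ge c\phi$ holds on all of $[a,b]$.

### A.2 THEORETICAL ANALYSIS

**I. High-Level Results.** We bound the two terms of Eq. 7 separately.

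**R1.** Each nat of the Gaussian term costs at least about $cd$ nats of information about $\Lambda$ (Lemma A.2).

**R2.** The non-Gaussian term is controlled by how far one more sample would move the posterior mean (Lemma A.3). These movements are orthogonal martingale increments, so one of them is small (Lemma A.4).

**II. Technical Proofs.**

**Lemma A.2.** *For every $\varepsilon>0$ there is $\varepsilon_0>0$ such that, for large $d$ and every $\nu$ with $D:=\mathrm{KL}(\nu\|\pi)\le\varepsilon_0d^2$,*

$$\operatorname{tr}\phi(\bar\Lambda)\le(1+\varepsilon)\,D/(cd).$$

**Proof.** It suffices to obtain the factor $1+C\varepsilon$ for $\varepsilon<1/4$. We choose a small threshold $\theta$ depending on $\varepsilon$, then $\varepsilon_0$ depending on both, and finally take $d$ large.

By rotation invariance, assume $\bar\Lambda$ is diagonal with entries $v_j=1+e_j$. Then $\sum_je_j=0$, and Eq. 9 gives $R:=\sum_je_j^2\le CD/d$. Place first the $h$ coordinates with $|e_j|>\theta$. Since $h\le C\varepsilon_0d/\theta^2$, the ratio $h/d$ can be made as small as required. In particular, assume $h\le d/2$. Put $S_j=\sum_{i\le j}e_i$.

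*Step 1: chain rule.* Lift $\nu$ to a law on $U$ with density $(d\nu/d\pi)(U^\top\Lambda_0U)$ relative to Haar measure on $O(d)$. Revealing the columns $u_1,\dots,u_d$ in order gives $D=\sum_jD_j$. Here $D_j\ge0$ is the expected relative entropy of the conditional law of $u_j$ with respect to the uniform law on the unit sphere of $V_j=\{u_1,\dots,u_{j-1}\}^\perp$. Write $d_j=d-j+1$.

Let $s$ be admissible for $v_j$ and set $A=I_d+s(\Lambda_0-v_jI_d)$. Evaluating a Gaussian integral in polar coordinates shows that $\det(A|_{V_j})^{1/2}(u^\top Au)^{-d_j/2}$ is a probability density on that sphere. Therefore

$$D_j\ge\tfrac12\mathbb E\log\det(A|_{V_j})-\tfrac{d_j}2\,\mathbb E\log(u_j^\top Au_j)\ge\tfrac12\mathbb E\log\det(A|_{V_j}). \tag{10}$$

The last step uses Jensen's inequality and $\mathbb E\,u_j^\top Au_j=1$.

*Step 2: large coordinates.* For each $v\in[a,b]$, some admissible $s$ makes the expression maximized in Eq. 2 exceed $c\phi(v)-\varepsilon\theta^2$. The same $s$ works in a neighborhood of $v$, also with the empirical spectrum in place of $\mu$ when $d$ is large. By compactness, there is $K=K(\varepsilon,\theta)\ge1$ such that for every $v_j$ we can arrange

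$$A\preceq KI_d,\qquad\tfrac12\log\det A\ge d\big(c\phi(v_j)-\varepsilon\theta^2\big).$$

Eigenvalue interlacing gives $\det(A|_{V_j})\ge K^{-h}\det A$ for $j\le h$. Once $h\log K\le2\varepsilon\theta^2d$, Eq. 10 yields

$$D_j\ge cd\,\phi(v_j)-2\varepsilon d\,e_j^2\qquad(j\le h). \tag{11}$$

*Step 3: small coordinates.* Suppose $j>h$ and $d_j\ge\varepsilon d$. Let $\Lambda_{[j]}$ be the principal submatrix of $\Lambda$ on indices $j,\dots,d$. In the basis $u_j,\dots,u_d$, we have $A|_{V_j}=I+s(\Lambda_{[j]}-v_jI)$. Also,

$$\mathbb E\operatorname{tr}(\Lambda_{[j]}-v_jI)=-S_{j-1}-d_je_j.$$

Let $\sigma_d^2=\|\Lambda_0-I_d\|_F^2/d$, which tends to $\sigma^2$. Under $\pi$, the diagonal entries of $\Lambda-I_d$ have second moment $2\sigma_d^2/(d+2)$. By symmetry, the off-diagonal entries have second moment at most $\sigma_d^2/(d-1)$. Hence $\mathbb E_\pi\|\Lambda_{[j]}-I\|_F^2\le\sigma_d^2(d_j^2/d+2)$. This squared norm is $C\sqrt d$-Lipschitz on the support of $\pi$, so Eq. 8 gives

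$$\mathbb E_\nu\|\Lambda_{[j]}-v_jI\|_F^2\le\sigma_d^2\Big(\frac{d_j^2}d+2\Big)+C(\sqrt{\varepsilon_0}+\theta)d\le(1+\varepsilon)\frac{\sigma^2d_j^2}d.$$

The last inequality holds for small $\theta$ and $\varepsilon_0$ because $d_j^2/d\ge\varepsilon^2d$.

Choose $s=-\omega_je_j$, where $\omega_j=d/(d_j\sigma^2)\le1/(\varepsilon\sigma^2)$. For small $\theta$, we have $|s|(b-a)\le\varepsilon$, so $s$ is admissible. Applying $\log(1+u)\ge u-\frac{1+2\varepsilon}2u^2$ for $|u|\le\varepsilon$ in Eq. 10 gives

$$D_j\ge\frac{1-4\varepsilon}{4\sigma^2}\,d\,e_j^2+\frac{\omega_j}2e_jS_{j-1}\ge cd\,\phi(v_j)-C\varepsilon d\,e_j^2+\frac{\omega_j}2e_jS_{j-1}. \tag{12}$$

The second step uses $c\le1/\sigma^2$ and $\phi(v_j)\le(1+\varepsilon)e_j^2/4$ for small $\theta$.

*Step 4: averaging the order.* These bounds hold for every ordering of the $d'=d-h$ small coordinates, with the same total $D$. Average over a uniformly random ordering. The small coordinates sum to $-S_h$, so for distinct $i,j>h$ we have $\mathbb Ee_j=-S_h/d'$ and $\mathbb Ee_ie_j\ge-R/(d'(d'-1))$. Since $S_h^2\le hR$,

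$$\mathbb E\,e_jS_{j-1}\ge-\frac{S_h^2+R}{d'}\ge-\frac{(h+1)R}{d'}.$$

The cross terms in Eq. 12 thus sum on average to at least $-(h+1)R/(2\varepsilon\sigma^2)$. This is at least $-\varepsilon dR$ when $h/d$ is small and $d$ is large.

For positions with $d_j<\varepsilon d$, use only $D_j\ge0$. They form at most a $2\varepsilon$ fraction of the small positions, so their share of $cd\sum_j\phi(v_j)$ is on average at most $C\varepsilon dR$. Summing Eqs. 11 and 12 now gives

$$D\ge cd\operatorname{tr}\phi(\bar\Lambda)-C\varepsilon dR.$$

Since $dR\le CD$, the lemma follows. $\square$

The next lemma adapts the heat-flow estimate of Nourdin et al. (2014) and Ledoux et al. (2015, Proposition 2.4) to Gaussian mixtures. We include the proof.

**Lemma A.3.** *Let $\Lambda\sim\nu$ have spectrum in $[a,b]$, and let $y\mid\Lambda\sim\mathcal N(0,\Lambda-\frac a2I_d)$. Then*

$$H(\nu)\le\Delta/a^2,\qquad\text{where }\Delta=\mathbb E\big\|\mathbb E[\Lambda\mid y]-\bar\Lambda\big\|_F^2.$$

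**Proof.** Let $\Gamma=\mathbb E[\Lambda\mid y]-\frac a2I_d$. With $\xi\sim\gamma$ independent, put $x_s=y+\sqrt s\,\xi$. Its covariance is $C_s=\mathbb E\Gamma+sI_d$, and $x_{a/2}\sim P_\nu$. For smooth compactly supported $f$, Gaussian integration by parts, first in $y$ given $\Lambda$ and then in $\xi$, gives

$$\mathbb E[yf(x_s)]=\mathbb E[\Gamma\nabla f(x_s)]=s^{-1/2}\,\mathbb E[\Gamma\xi f(x_s)].$$

Hence $x_s=s^{-1/2}\mathbb E[(\Gamma+sI_d)\xi\mid x_s]$. The gradient of the log-density of $x_s$, evaluated at $x_s$, is $\psi_s=-s^{-1/2}\mathbb E[\xi\mid x_s]$. Therefore

$$x_s+C_s\psi_s=s^{-1/2}\,\mathbb E[(\Gamma-\mathbb E\Gamma)\xi\mid x_s].$$

Since $C_s\succeq sI_d$, Jensen's inequality gives $\mathbb E\|\psi_s+C_s^{-1}x_s\|^2\le\Delta/s^3$.

Let $H_s$ be the relative entropy of the law of $x_s$ with respect to $\mathcal N(0,C_s)$. De Bruijn's identity gives $dH_s/ds=-\frac12\mathbb E\|\psi_s+C_s^{-1}x_s\|^2$. Moreover, $0\le H_s\le\frac12\log\det(C_s/s)\to0$ as $s\to\infty$. Thus

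$$H(\nu)\le\int_{a/2}^\infty\frac{\Delta}{2s^3}\,ds=\frac\Delta{a^2}.\qquad\square$$

**Lemma A.4.** *Let $\Lambda$ be any random covariance with spectrum in $[a,b]$, and let $M$ be any random variable. Given $(\Lambda,M)$, draw $y_1,y_2,\dots$ independently from $\mathcal N(0,\Lambda-\frac a2I_d)$. Let $\nu_t$ be the posterior of $\Lambda$ given $M_t=(M,y_1,\dots,y_t)$, and let $\bar\Lambda_t$ be its mean. For every $T\ge1$,*

$$I(M_T;\Lambda)\le I(M;\Lambda)+\frac{Td}2\log\frac{2b}a,\qquad\min_{0\le t<T}\mathbb EH(\nu_t)\le\frac{\mathbb E\|\bar\Lambda_T-\mathbb E\Lambda\|_F^2}{a^2T}.$$

**Proof.** The differential entropy of $y_{t+1}$ is at most $\frac d2\log(2\pi eb)$ given $M_t$, and at least $\frac d2\log(\pi ea)$ given $(M_t,\Lambda)$. The chain rule gives the first bound.

Lemma A.3, applied conditionally on $M_t$, gives $\mathbb EH(\nu_t)\le a^{-2}\mathbb E\|\bar\Lambda_{t+1}-\bar\Lambda_t\|_F^2$. Summing these orthogonal martingale increments gives the second bound. $\square$

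**Proof of Theorem 3.4.** Write $\mathcal I=I(M;\Lambda)$, which we may assume finite. Take $\varepsilon_0$ from Lemma A.2, and set $\varepsilon_1=\varepsilon_0/c$ and $T=\lceil1/\varepsilon\rceil$. Draw the samples of Lemma A.4 independently of $z$ given $(\Lambda,M)$. Since $\mathbb E\,\mathrm{KL}(\nu_t\|\pi)=I(M_t;\Lambda)$, that lemma and Eq. 9 give some $t<T$ with

$$\mathbb E\,\mathrm{KL}(\nu_t\|\pi)\le\mathcal I+CTd,\qquad\mathbb EH(\nu_t)\le C(\varepsilon\mathcal I/d+1). \tag{13}$$

Condition on $M_t$. Then $E$ is fixed and $z\sim P_{\nu_t}$. With $D=\mathrm{KL}(\nu_t\|\pi)$, we claim that

$$L\,P_{\nu_t}(E)\le(1+\varepsilon)\frac D{cd}+H(\nu_t)+\log2. \tag{14}$$

If $D>\varepsilon_0d^2$, this follows from $L\le\varepsilon_1d<D/(cd)$. Otherwise, data processing for the indicator of $E$ gives $L\,P_{\nu_t}(E)\le\mathrm{KL}(P_{\nu_t}\|\gamma)+\log2$, and the claim follows from Eq. 7 and Lemma A.2.

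Average Eq. 14, insert Eq. 13, and rescale $\varepsilon$. $\square$

**Proof of Theorem 3.3, upper bound on accuracy.** Fix the public randomness and the decoder's coins. The memory $M$ then determines decision regions $E_1,\dots,E_n$ that partition $\mathbb R^d$. At most $n/\log n$ regions have $\gamma(E_k)>(\log n)/n$. Replace those regions by the empty set. Since the source task is uniform and independent of $M$, this loses at most $1/\log n$ in accuracy.

Consider a component $(m_i,\Lambda_i)$ of task $k$, and write its input as $m_i+z$. With $u=(\log n)^{2/3}$, define

$$E_i'=\{z:\ m_i+z\in E_k,\ \langle m_i,z\rangle\le u\}.$$

By Chebyshev's inequality, the second condition fails with probability at most $2b\rho\log n/u^2=o(1)$. Shifting the Gaussian density gives $\gamma(E_k)\ge e^{-u}n^{-\rho}\gamma(E_i')$. Hence $\gamma(E_i')\le e^{-L}$, where

$$L=(1-\rho)\log n-u-\log\log n\sim(1-\rho)\log n.$$

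Apply Theorem 3.4 with side information $(M,m_i)$. Independence of all means and covariances gives

$$\sum_iI(M,m_i;\Lambda_i)\le\sum_iI(M;m_i,\Lambda_i)\le B\log2.$$

Averaging over the $n\tau$ components bounds the accuracy by

$$\frac{(1+\varepsilon)B\log2}{n\tau cdL}+\frac{C_\varepsilon}L+o(1)=\frac{(1+\varepsilon)\beta}{(1-\rho)c}+o(1).$$

This bound is uniform over routers. Let $\varepsilon\to0$. $\square$

## B ANALYSIS OF THE ENCODING ALGORITHM

**Proof of Theorem 4.1.** We first analyze infinite lists and then truncate. "With high probability" means with probability tending to $1$, and $o_P$ denotes convergence in probability.

*Step 1: law of the probes.* Fix a block and condition on the earlier ones. Let $p_j$ be the $p$-probability of level $j$. Given $j$, each candidate is accepted with probability $e^{-j}p_j$, and the accepted candidate has law $p$ conditioned on level $j$. Averaging over $j$ shows that the block has law $p$. Thus, given $\Lambda$, the probes are independent with law $\mathcal N(0,w(\Lambda))$.

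*Step 2: key length.* There are $N=r\lceil d/\ell\rceil$ blocks. For a block with accepted index $i$, level $j$ and value $u$, put

$$Z=\frac{i\,e^{-j}}{(j+1)^2},\qquad X=\log\frac{p(u)}{q(u)},\qquad X_-=\max\{0,-X\}.$$

Conditionally on earlier blocks, $\mathbb E[i\mid j]=e^j/p_j$, so $\mathbb EZ\le\sum_{j\ge0}(j+1)^{-2}<2$. Similarly, $\mathbb Ee^{X_-}\le1+\int q=2$. Apply Markov's inequality to the products over all blocks. With probability at least $1-2(2/e)^N$,

$$\sum\log Z\le N,\qquad\sum X_-\le N.$$

The sum $\sum X$ is the log-likelihood ratio of the $r$ probes against $\gamma$. It has mean $r\operatorname{tr}\phi(w(\Lambda))=rd(F+o(1))$ and variance $O(rd)$. Since $j\le X+X_-+1$, with high probability

$$\sum j\le rd(F+o(1))+2N.$$

The Elias code uses at most $(1+\eta)\log i+C_\eta$ nats, and $\log i\le(1+\eta)j+C_\eta+\log Z$. Since $F>0$, a sufficiently large constant $\ell$ makes the total at most $(1+\eta)^3rdF$ nats.

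The integer vector $\sqrt d\,\hat m$ has mean squared entry $O(\log n)$. By concavity, encoding its entries takes $O(d\log\log n)$ bits. By Eq. 5, the whole key therefore has, with high probability, at most

$$(1+\eta)^4(1-\rho+2\eta+o(1))\,c\,d\log_2n$$

bits. This is below $\beta d\log_2n$ for small $\eta$.

*Step 3: time and truncation.* Every conditional block covariance is at least $(\min w)I$, so $X\le\frac12\|u\|^2+O(1)$. With high probability, all probe coordinates are $O(\sqrt{\log d})$, so all levels are $O(\log d)$. A union bound also gives $Z\le N^2$ for all blocks with high probability. All accepted indices are then at most $d^{K}$, for a constant $K$.

Truncate the lists at this length. If a list or the bit budget is exhausted, flag a default key with $\hat m=0$ and a fixed $Q$. For any given component, this happens with probability $o(1)$.

*Step 4: score of the correct key.* Every key has determinant $v^r$. The decoder therefore maximizes the log-likelihood ratio of $\mathcal N(\hat m,\hat\Lambda)$ against $\gamma$, which is

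$$\Psi(x)=\frac{v-1}{2v}\|Q^\top x\|^2+\langle\hat\Lambda^{-1}\hat m,x\rangle-\frac12\hat m^\top\hat\Lambda^{-1}\hat m-\frac r2\log v. \tag{15}$$

Let $G\in\mathbb R^{d\times r}$ contain the probes of the source component, and put $\bar w=\int w\,d\mu$. For a fixed unit vector $u\in\mathbb R^r$, we have $Gu\sim\mathcal N(0,w(\Lambda))$. By Bernstein's inequality, any fixed deviation of $\|Gu\|^2/d$ from $\bar w$ has probability $e^{-\Omega(d)}$. A $1/4$-net of the sphere has at most $9^r=e^{o(d)}$ points, so

$$\|G^\top G/d-\bar wI_r\|_{\rm op}=o_P(1).$$

Chebyshev's inequality and Eq. 5 give $\operatorname{tr}(G^\top\Lambda G)=rd(v\bar w+o_P(1))$. Hence

$$\operatorname{tr}(Q^\top\Lambda Q)=\operatorname{tr}\big((G^\top G)^{-1}G^\top\Lambda G\big)=r(v+o_P(1)).$$

Write $x=m+z$ and $e=m-\hat m$, so that $\|e\|\le1$. Then

$$\Psi(x)=\frac{\|m\|^2}2+\frac{v-1}{2v}\|Q^\top z\|^2-\frac r2\log v+\langle m-\hat\Lambda^{-1}e,z\rangle-\frac12e^\top\hat\Lambda^{-1}e.$$

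Given the component and its key, $z\sim\mathcal N(0,\Lambda)$ and this expression has variance $O(\log n)$. It follows that

$$\Psi(x)=\rho\log n+r\phi(v)+o_P(\log n)=(1+2\eta+o_P(1))\log n. \tag{16}$$

*Step 5: scores of the other keys.* Given only the index of its source component, $x$ has a rotation-invariant law and is independent of all other keys. Let $x'=\chi\,x/\|x\|$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Then $x'\sim\gamma$ is independent of those keys, and $x=(1+\zeta)x'$ with $\zeta=o_P(1)$.

Each other key satisfies $\mathbb Ee^{\Psi(x')}=1$. By Markov's inequality and a union bound, all of them have $\Psi(x')\le(1+\eta)\log n$ with probability at least $1-\tau n^{-\eta}$.

Gaussian and chi-square tail bounds show that, with high probability, $\|Q^\top x'\|^2$ and $|\langle\hat\Lambda^{-1}\hat m,x'\rangle|$ are $O(\log n)$ simultaneously for all these keys. By Eq. 15, replacing $x'$ with $x$ changes their scores by $o_P(\log n)$ uniformly. By Eq. 16, the correct key wins with high probability. $\square$

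**Proof of Theorem 3.3, lower bound on accuracy.** Fix $\beta'>(1-\rho)c$. Encode only the first $\lfloor n\min\{1,\beta/\beta'\}\rfloor$ tasks, using Theorem 4.1 with budget $\beta'$. Removing competing keys cannot hurt a stored task, so the accuracy tends to $\min\{1,\beta/\beta'\}$. Let $\beta'\downarrow(1-\rho)c$. $\square$

## C PROOFS FOR THE ANALYTICAL STUDIES

**Proof of Proposition 5.1.**

*Part 1.* In Lemma A.1, take $v=1/(1+\delta)\in(a,1)$ and $w(\lambda)=v/\lambda$. The constraint holds by Eq. 1, and $\int w\,d\mu=1$. Since $\int\log\lambda\,d\mu\le0$, we obtain $2J(v)\le\log(1+\delta)$. Using $\log(1+\delta)\ge2\delta/(2+\delta)$,

$$c\le\frac{\log(1+\delta)}{\log(1+\delta)-\delta/(1+\delta)}\le2\Big(1+\frac1\delta\Big).$$

*Part 2.* Put $v_\pm=1\pm\sqrt y$. The Marchenko–Pastur law has endpoints $a=v_-^2$ and $b=v_+^2$. Its Stieltjes transform $g(z)=\int(z-\lambda)^{-1}d\mu$ is the branch of $z=1/g+1/(1-yg)$ that vanishes at infinity. Thus, for $0<|v-1|<\sqrt y$, the point $z(v)=v+yv/(v-1)$ lies outside $[a,b]$ and satisfies $g(z(v))=1/(z(v)-v)$. At $v=1-y$ we have $z(v)=0$, which gives $1+\delta=1/(1-y)$.

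Substituting $s=1/(v-z)$ in Eq. 2 gives

$$J(v)=\sup_{z\notin[a,b]}\frac12\int\log\frac{z-\lambda}{z-v}\,d\mu.$$

The point $z(v)$ is stationary, so it is optimal by concavity in $s$. Differentiating gives $J'(v)=1/(2(z(v)-v))=\phi'(v)/y$. Since $J(v)\to0$ as $v\to1$, we have $J=\phi/y$ on $(v_-,v_+)$.

For $v\in[v_+,b)$, letting $z\downarrow b$ gives $J(v)\ge f(v):=\frac12\int\log\frac{b-\lambda}{b-v}\,d\mu$. Since $z(v)\downarrow b$ as $v\uparrow v_+$, we have $f(v_+)=\phi(v_+)/y$. Moreover,

$$f'(v)-\frac{\phi'(v)}y=\frac{(v-v_+)^2}{2yv(b-v)}\ge0.$$

Hence $J\ge\phi/y$ on $[v_+,b)$. On $(a,v_-]$, the same calculation with $z\uparrow a$ gives a difference that is nonincreasing and vanishes at $v_-$. So $J\ge\phi/y$ there too, and $c=1/y=1+1/\delta$.

*Part 3.* Take $v=(1+b)/2$. Admissibility gives $s(1-v)<1$, so Jensen's inequality gives $J(v)\le\frac12\log2$. Hence $c\le\log2/(2\phi((1+b)/2))$, which tends to $0$ as $b\to\infty$. The two-point law on $\{a,b\}$ with mean $1$ has $\delta=(1-a)(b-1)/(ab)$. For every $b>1$, some $a\in(0,1)$ therefore gives the prescribed $\delta$. $\square$

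**Proof of Proposition 5.2.** Fix the public randomness and the decoder's coins so that the accuracy is at least $p$, and let $E_1,\dots,E_n$ be the decision regions. Let $K$ be the source task and $\Lambda=\Lambda_K$. Independence gives $I(M,K;\Lambda)\le B_1\log2$.

Apply Lemma A.4 with side information $(M,K)$. For some $t<T$, we have $\mathbb EH(\nu_t)\le h:=b^2d/(a^2T)$ and $I(\bar\Lambda_t;\Lambda)\le B_2\log2$. Let $f$ and $g$ be the random densities of $P_{\nu_t}$ and $\mathcal N(0,\bar\Lambda_t)$, and let $\bar g=\mathbb Eg$. Since $K$ is uniform and independent of $M$,

$$\Pr\big(x\in E_K,\ f(x)<\varepsilon n\,\bar g(x)\big)\le\varepsilon n\,\mathbb E\int_{E_K}\bar g=\varepsilon.$$

The negative part of $\log(f(x)/g(x))$ has expectation at most $1$, so its positive part has expectation at most $h+1$. By Markov's inequality, it exceeds $(h+1)/\varepsilon$ with probability at most $\varepsilon$. Therefore

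$$\Pr\big(g(x)\ge(n'/\varepsilon)\,\bar g(x)\big)\ge p-2\varepsilon. \tag{17}$$

Li & El Gamal (2018) show that, with public randomness, a channel whose input and output share $\mathcal I$ bits of information can be simulated exactly by a message of expected length at most $\mathcal I+\log_2(\mathcal I+1)+5$ bits. Simulate $\Lambda\mapsto\bar\Lambda_t$ independently for each task, and use $\mathcal N(0,\bar\Lambda_t)$ as its key.

Eq. 17 still holds for the correct key, because it depends only on the joint law of $(\bar\Lambda_t,x)$. A foreign key has a density $g'$ that is independent of $x$ and satisfies $\mathbb Eg'=\bar g$. By Markov's inequality, it reaches the threshold in Eq. 17 with probability at most $\varepsilon/n'$. A union bound completes the proof. $\square$

## D LIMITATIONS

The exact constant assumes independent, randomly oriented components with a common well-conditioned spectrum, fixed $\tau$, and $\log n=o(d)$. We give no closed formula for exponentially many tasks. The router sees only the embedding $x$, so the lower bound does not cover adapters that recover information discarded by the backbone. The public lists are independent of the tasks and are not counted as memory. The encoder of Proposition 5.2 is not claimed to be efficient. We report no experiments, and the behavior of these keys on real embeddings remains to be measured.
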